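# Robust Probabilistic Inference: Density, Classification, and One-Step Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Koller call a probabilistic inference procedure *robust* if conservative extensions of the knowledge base leave its conclusions unchanged. They proved that, under three assumptions on its domain, a robust procedure cannot tighten the closed bounds entailed for the probability of a single event. We strengthen this theorem in three ways.

First, under the same assumptions, one direction of robustness already forces the selected measures to be dense in the knowledge base.

Second, suppose that the spaces are finite and that the domain also contains all nonstrict real linear inequalities. If every knowledge base in the domain is convex, there are exactly two robust procedures: entailment, and selection of the relative interior. If some knowledge base in the domain is closed and nonconvex, only entailment remains.

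Third, on propositional linear knowledge bases, the same two procedures are the only ones unaffected by conservatively adding *one* proposition and *one* linear equation. We also allow only equations $\Pr(E)=\alpha$, with $\alpha$ in a fixed set $\Gamma$ of rational probabilities containing 1. For knowledge bases made of rational linear equations and probability bounds from $\Gamma$, this requirement forces density if and only if $\Gamma$ is infinite.

## 1. Introduction

A probabilistic knowledge base rarely determines a single distribution. An inference procedure therefore selects some of the distributions consistent with it and accepts whatever holds in all of those. Suppose that we now enlarge the vocabulary and add assertions that exclude no distribution over the old vocabulary. We might expect the old conclusions to stand. Often they do not.

**Example 1.1:** We know that at most half of a clinic's patients have flu. Maximum entropy concludes that $\Pr(\mathit{flu})=1/2$, and so does its representation-independent variant due to Jaeger (1996, 1998). We now add the proposition *cold* and the assertion $\Pr(\mathit{flu}\lor\mathit{cold})=1/2$. The possible values of $\Pr(\mathit{flu})$ still form the interval $[0,1/2]$. Yet maximum entropy now answers $1/3$, and Jaeger's variant returns the whole interval. ∎

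**Example 1.2:** A more timid procedure selects the relative interior of the set of consistent distributions. From either knowledge base of Example 1.1, it concludes that $0<\Pr(\mathit{flu})<1/2$. It goes slightly beyond entailment, and the new proposition does not disturb it. ∎

Halpern and Koller (2004) call a procedure *robust* if no such extension affects it. Their Theorem 3.4 says that, under three domain assumptions, a robust procedure is "essentially entailment": if it infers $\alpha<\Pr(S)<\beta$, then the knowledge base entails $\alpha\le\Pr(S)\le\beta$.

This theorem leaves two questions. The first is which procedures are actually robust. Being essentially entailment concerns one event at a time, and it is compatible, for instance, with inferring from no information that two propositions are independent. The second is how much of robustness is needed. Jaeger's examples show that representation independence is not enough, even for procedures that ignore irrelevant information. Halpern and Koller suggest, in the footnote to their Theorem 4.11, that all of robustness may be required.

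We address both questions. Under their domain assumptions, on arbitrary spaces, we show that a topologically closed conclusion survives all conservative extensions only if it is entailed. This implies their theorem while using only one direction of robustness. We then assume that the domain also contains all nonstrict real linear inequalities. On finite spaces and convex knowledge bases, the procedure of Example 1.2 turns out to be the only robust alternative to entailment.

Our main results show that, for propositional linear knowledge bases, very little robustness is needed. The classification still holds if robustness is required only when one proposition and one real linear equation are added. For conjunctions of rational probability bounds and rational linear equations, density already follows from extensions of the form in Example 1.1: one new proposition, and the rational probability of one event. We also determine exactly which sets of rational values suffice, when the bounds in the knowledge base come from the same set.

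Section 2 fixes the framework. Section 3 treats robustness in general, and Section 4 treats one-step extensions. Section 5 shows that two of our restrictions cannot be dropped. Related work is reviewed in Section 6, and Section 7 concludes. The longer proofs are in the appendix.

## 2. Probabilistic Inference

We use the framework of Halpern and Koller (2004). A *space* is a set $X$ with an algebra of subsets, called events. The set $\Delta_X$ of finitely additive probability measures on $X$ carries the topology of pointwise convergence on events, in which it is compact. We identify a constraint, whether a knowledge base or a query, with the set of measures satisfying it. Thus $A\land A'$ is an intersection, and $A$ *entails* $\theta$ if $A\subseteq\theta$.

Let $\mathcal X$ be a family of spaces that is closed under products and that contains, for each $n\ge2$, an $n$-element space in which all sets are events. The events of a product are the finite unions of rectangles.

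**Definition 2.1:** An *inference procedure* $I$ has, for each $X\in\mathcal X$, a domain of knowledge bases $A\subseteq\Delta_X$. To each of them it assigns a set $I(A)\subseteq A$, which is nonempty if $A$ is. It *infers* $\theta$ from $A$ if $I(A)\subseteq\theta$. ∎

*Entailment* is the procedure $I(A)=A$. The domain assumptions of Halpern and Koller are the following.

- **DI1.** The domain contains $\alpha\le\Pr(S)\le\beta$ for all events $S$ and reals $\alpha,\beta$.
- **DI2.** A knowledge base in the domain on $X$ remains in the domain when read on a product with $X$ as a factor.
- **DI3.** The domain on each space is closed under conjunction.

For a nonempty convex set $C\subseteq\mathbb R^d$, the *relative interior* $\operatorname{ri}C$ is the interior of $C$ within its affine hull. We use three standard facts (Rockafellar, 1970, Theorems 6.2, 6.3, 6.6 and 11.6).

- The set $\operatorname{ri}C$ is nonempty and dense in $C$.
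- For every affine map $f$, we have $f(\operatorname{ri}C)=\operatorname{ri}f(C)$.
- Each point of $C\setminus\operatorname{ri}C$ minimizes over $C$ some affine function that is not constant on $C$.

We write $|u|$ for the maximum norm of a vector $u$.

## 3. Robustness

### 3.1 Closed conclusions

**Definition 3.1:** Let $Z$ be a product with a designated factor $X$, and let $\operatorname{proj}$ denote marginalization to that factor. A set $B\subseteq\Delta_Z$ is a *conservative extension* of $A\subseteq\Delta_X$ if $\operatorname{proj}B=A$. The procedure $I$ is *robust* if
$$\operatorname{proj}I(B)=I(A)$$
for every such pair in its domain. It is *persistent* if $\operatorname{proj}I(B)\subseteq I(A)$ for every such pair. ∎

As in the proofs of Halpern and Koller, $X$ may occupy any position in the product. We impose the condition only when both knowledge bases lie in the domain. Persistence is the half of robustness which says that conclusions are never withdrawn. It allows an extension to produce new conclusions.

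Our first result assumes nothing about the procedure beyond its domain.

**Theorem 3.2:** *Suppose that $I$ satisfies DI1–DI3, that $A\subseteq\Delta_X$ is in its domain, and that $\theta\subseteq\Delta_X$ is closed. If $\operatorname{proj}I(B)\subseteq\theta$ for every conservative extension $B$ of $A$ in the domain, then $A$ entails $\theta$.*

**Proof:** In Appendix A.1. ∎

**Corollary 3.3:** *If $I$ is persistent and satisfies DI1–DI3, then $I(A)$ is dense in $A$ for every $A$ in its domain.*

**Proof:** Take $\theta$ to be the closure of $I(A)$. ∎

Since $\alpha\le\Pr(S)\le\beta$ is closed, Theorem 3.4 of Halpern and Koller follows. The corollary also rules out unentailed conclusions of independence, such as $\Pr(S\cap T)=\Pr(S)\Pr(T)$, and unentailed comparisons, such as $\Pr(S)\ge\Pr(T)$.

### 3.2 The robust procedures

To identify $I(A)$ exactly, we need the domain to contain linear constraints.

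- **DI1⁺.** The domain contains every constraint $\sum_{i=1}^k c_i\Pr(S_i)\ge\alpha$ with real $c_i$ and $\alpha$.

**Definition 3.4:** A *statistic* on $X$ is a map $h:\Delta_X\to\mathbb R^d$ each of whose coordinates is a real linear combination of the probabilities of finitely many events. ∎

**Theorem 3.5:** *If $I$ is robust and satisfies DI1⁺, DI2 and DI3, then exactly one of the following holds.*

*(a) $h(I(A))=h(A)$ for every $A$ in the domain and every statistic $h$.*

*(b) Every closed knowledge base in the domain is convex, and $h(I(A))=\operatorname{ri}h(A)$ for every convex $A$ in the domain and every statistic $h$.*

**Proof:** In Appendix A.1. ∎

In case (a), $I$ agrees with entailment on every query that mentions finitely many events. A single disjunctive knowledge base in the domain, such as $\Pr(S)=0\lor\Pr(S)=1$ for a nontrivial event $S$, forces this case.

**Corollary 3.6:** *Suppose that all spaces are finite, and fix a domain satisfying DI1⁺, DI2 and DI3. If all its knowledge bases are convex, there are exactly two robust procedures with this domain: entailment and $A\mapsto\operatorname{ri}A$. If one of its knowledge bases is closed and nonconvex, entailment is the only one.*

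**Proof:** On a finite space there is an injective statistic, so Theorem 3.5 leaves no other candidates. Entailment is robust. On convex sets so is $\operatorname{ri}$, because marginalization is affine. ∎

## 4. One-Step Robustness

Robustness quantifies over extensions of unlimited complexity. Both the proof of Halpern and Koller and our proof of Theorem 3.2 use many copies of the knowledge base, linked by a large constraint. One might hope that a useful procedure could at least be robust under simple extensions.

This hope is not refuted by adding the conjuncts of a complicated extension one at a time. A later conjunct usually constrains propositions introduced earlier, so the individual additions are not conservative.

In this section the spaces are the sets $W(\Phi)$ of truth assignments to $\Phi$, where $\Phi$ ranges over the finite subsets of an infinite set of propositions.

**Definition 4.1:** A procedure $I$ is *one-step robust* for a class $\Psi$ of assertions if $\operatorname{proj}I(A\land\psi)=I(A)$ whenever

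- $A$ is a knowledge base on $W(\Phi)$;
- $\psi\in\Psi$ is a single assertion on $W(\Phi\cup\{p\})$, for some $p\notin\Phi$; and
- $A\land\psi$ is a conservative extension of $A$, and both are in the domain. ∎

A *linear knowledge base* is a finite conjunction of nonstrict linear inequalities with real coefficients.

**Theorem 4.2:** *Exactly two procedures with the linear knowledge bases as their domain are one-step robust for real linear equations. They are entailment and $A\mapsto\operatorname{ri}A$.*

**Proof:** In Appendix A.2. ∎

On this domain, therefore, one-step robustness implies full robustness. The theorem assumes no continuity, no convexity of $I(A)$, and no invariance under renaming.

A general linear equation can still be a complicated assertion, so we restrict further. Let $\Gamma\subseteq\mathbb Q\cap[0,1]$ contain 1. Call $I$ *$\Gamma$-robust* if it is one-step robust for the assertions $\Pr(E)=\alpha$ with $\alpha\in\Gamma$. A *$\Gamma$-knowledge base* is a finite conjunction of rational linear equations and of bounds $\Pr(S)\ge\alpha$ or $\Pr(S)\le\alpha$ with $\alpha\in\Gamma$.

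**Theorem 4.3:** *Let $1\in\Gamma\subseteq\mathbb Q\cap[0,1]$.*

*(a) If $\Gamma$ is infinite and $I$ is a $\Gamma$-robust procedure defined on all $\Gamma$-knowledge bases, then $I(A)$ is dense in $A$ for every $\Gamma$-knowledge base $A$.*

*(b) If $\Gamma$ is finite, there is a $\Gamma$-robust procedure, defined on all knowledge bases, that fails to be essentially entailment on some $\Gamma$-knowledge base.*

**Proof:** In Appendix A.2. ∎

Theorems 4.2 and 4.3(a) rest on one construction. By a finite sequence of one-step conservative extensions, we turn the knowledge base into one that only fixes the ratios of probabilities within disjoint blocks of states. Such a knowledge base is a simplex. Further steps give it enough symmetries to constrain what the procedure selects.

## 5. Discussion

It is natural to ask whether the classification holds under DI1 rather than DI1⁺. It does not. Under the original assumptions, $I(A)$ is dense in $A$ but need not contain $\operatorname{ri}A$.

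**Proposition 5.1:** *On finite spaces in which all sets are events, there is a robust procedure satisfying DI1–DI3, with a domain of polytopes, that infers $\Pr(S)\ne1/2$ from the vacuous knowledge base for every event $S$.*

**Proof:** In Appendix A.3. ∎

One might also ask whether the results of Section 4 extend to all closed convex knowledge bases. They do not, even if many linear assertions may be added at once. A procedure can prefer the curved part of a knowledge base, and linear extensions cannot hide that part. This explains why the proof of Theorem 3.2 uses copies of the knowledge base itself.

**Proposition 5.2:** *There is a procedure on closed convex propositional knowledge bases that is not essentially entailment, but satisfies $\operatorname{proj}I(A\land\psi)=I(A)$ whenever $\psi$ is a linear knowledge base and $A\land\psi$ is a conservative extension of $A$.*

**Proof:** In Appendix A.3. ∎

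## 6. Related Work

### 6.1 Inference from a knowledge base

The closest work is that of Halpern and Koller (2004), whose Theorem 3.4 is, as far as we know, the strongest earlier restriction on robust procedures. The device of linking many copies of a knowledge base comes from their proof. They also remark, without giving a construction, that robust procedures other than entailment can be obtained by opening some closed intervals. Corollary 3.6 determines, for the domains it covers, when such a procedure exists, and shows that it is then unique.

Paris (1994) showed that no procedure selecting a single measure satisfies his atomicity principle. Our symmetry arguments descend from his argument and from its set-valued version in Halpern and Koller's Section 4.

Jaeger (1996, 1998) obtains nontrivial representation-independent procedures by applying a selection rule on the coarsest space in which the knowledge base can be stated. His variant of maximum entropy also ignores information about an unrelated vocabulary. Theorem 4.3(a) shows how little more can be demanded.

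Trésor, van de Laar and de Vries (2026) use invariance under a different family of reformulations to characterize inference by divergence minimization relative to a reference measure.

### 6.2 Eliminating linear relations

The induction in Lemma A.5 is borrowed from algebra. Removing an integer relation by repeatedly decomposing the generator with the largest coefficient is the standard step in the theorem of Grillet (1976) and of Effros, Handelman and Shen (1980). Handelman (2011) treats real coefficients. Pairing positive with negative generators is also the basis of the double description method (Motzkin, Raiffa, Thompson & Thrall, 1953). Representing a polytope of measures by an unconstrained variable that indexes its generators goes back at least to Cano, Cano and Moral (1994).

What we add is that the elimination can be carried out by conservative extensions with one assertion each, and that in the rational case each assertion need only give the probability of one event.

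## 7. Conclusions

Under Halpern and Koller's domain assumptions, a procedure that keeps its conclusions under conservative extension draws no closed conclusion beyond entailment. On propositional linear knowledge bases, requiring robustness for just one new proposition and one linear equation leaves exactly two procedures.

Our proofs use vocabularies of unbounded size, and the sequences of extensions in Section 4 can be very long. We have not determined what can be achieved when the size of the vocabulary is bounded.

## Appendix A. Proofs

All claims about empty knowledge bases are trivial, so we consider only nonempty ones.

### A.1 Proofs for Section 3

**Proof of Theorem 3.2:** Fix $a\in A$, a partition $S_1,\dots,S_m$ of $X$ into possibly empty events with $m\ge2$, and an integer $n\ge2$. We find a measure in $\theta$ that differs from $a$ by at most $1/n$ on each $S_j$. Conditions of this kind form a neighborhood base at $a$, and $\theta$ is closed, so this gives $a\in\theta$.

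Take spaces $Y,W\in\mathcal X$ of sizes $m$ and $n$, in which all sets are events, and number their elements. Write the states of $Z=X^n\times Y\times W$ as $(x_1,\dots,x_n,y,w)$. Let $E$ be the event that $x_i\in S_y$ for all $i\ne w$. Let $B$ assert that

- each of the $n$ marginals on $X$ lies in $A$;
- $\Pr(y=j)=a(S_j)$ for each $j$; and
- $\Pr(E)=1$.

By DI1–DI3, $B$ is in the domain.

We claim that $B$ is a conservative extension of $A$ through each of the $n$ copies of $X$. Given $i$ and $\nu\in A$, start from the product measure $\nu\times a$ on pairs $(u,x)$. Set $x_i=u$, set $x_l=x$ for $l\ne i$, let $y$ be the index of the cell containing $x$, and set $w=i$. The resulting measure lies in $B$, and its $i$th marginal is $\nu$. This proves the claim.

Choose $\mu\in I(B)$. By hypothesis, all $n$ marginals of $\mu$ on $X$ lie in $\theta$. Some $i$ has $\mu(w=i)\le1/n$. On $E\cap\{w\ne i\}$, we have $x_i\in S_j$ exactly when $y=j$. Hence $|\mu(x_i\in S_j)-a(S_j)|\le1/n$ for all $j$. ∎

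Theorem 3.5 needs two lemmas. Let $\Delta_k$ be the simplex of probability vectors of length $k$. A *merge* is a map $\Delta_l\to\Delta_k$ induced by a surjection of the index sets. A *pour* is a map $\Delta_{k+1}\to\Delta_k$ that deletes the last coordinate and divides its mass between two other coordinates in fixed proportions.

**Lemma A.1:** *Let $J_k\subseteq\Delta_k$ be nonempty for $k\ge1$, and suppose that $f(J_l)=J_k$ for every merge or pour $f:\Delta_l\to\Delta_k$. Then either $J_k=\Delta_k$ for all $k$, or $J_k=\operatorname{ri}\Delta_k$ for all $k$.*

**Proof:** Fix $a\in\Delta_k$. We first show that $a\in J_k$ if there is $p\in J_{2k}$ with
$$p_1+\dots+p_{2k-1}\le\min_i a_i. \tag{1}$$

For $i=1,\dots,k-1$, pour the current last coordinate so that coordinate $i$ rises from $p_i$ to $a_i$ and the remainder goes to the next-to-last coordinate. This is possible, because before the $i$th pour the last coordinate has mass at least
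$$p_{2k}-\sum_{j<i}a_j\;\ge\;1-a_k-\sum_{j<i}a_j\;\ge\;a_i.$$
Finally, merge coordinate $k+1$ into coordinate $k$. The result is $a$, so $a\in J_k$.

Now take any point of $J_N$, where $N\ge2k$. Keep its $2k-1$ smallest coordinates and merge the others. This gives $p\in J_{2k}$ for which the left side of (1) is at most $(2k-1)/N$. As $N$ is arbitrary, $J_k\supseteq\operatorname{ri}\Delta_k$.

If no point of any $J_k$ has a zero coordinate, we are done. Otherwise, a merge gives $(0,1)\in J_2$. Merging the first $2k-1$ coordinates maps $J_{2k}$ onto $J_2$, so $(0,\dots,0,1)\in J_{2k}$. This point satisfies (1) for every $a\in\Delta_k$. ∎

Assume now the hypotheses of Theorem 3.5. A *shadow* is a nonempty set $h(A)$, where $A$ is in the domain and $h$ is a statistic.

**Lemma A.2:**

*(a) Shadows are bounded. Affine images of shadows are shadows, and so are nonempty polytopes. If $P$ is a polytope, the $f_i$ are affine and the $C_i$ are shadows, then*
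$$\{z\in P: f_1(z)\in C_1,\dots,f_r(z)\in C_r\}$$
*is a shadow whenever it is nonempty.*

*(b) The rule $J(h(A))=h(I(A))$ assigns to each shadow $C$ a well-defined nonempty subset $J(C)$. It satisfies $J(f(C))=f(J(C))$ for every affine $f$.*

**Proof:** (a) Statistics are bounded. An affine function of a statistic is a statistic, because $\Pr(X)=1$. Each $\Delta_k$ is a shadow, and hence so is each nonempty polytope. A product of shadows is a shadow, by DI2, DI3 and the existence of product measures. A nonempty intersection of a shadow with finitely many closed half-spaces is a shadow, by DI1⁺ and DI3. To obtain the displayed set, intersect $P\times C_1\times\dots\times C_r$ with the graph of $(f_1,\dots,f_r)$ and project.

(b) Suppose that $h(A)=h'(A')$, with $A$ on $X$ and $A'$ on $X'$. On $X\times X'$, let
$$B=\{\mu:\ \mu_X\in A,\ \mu_{X'}\in A',\ h(\mu_X)=h'(\mu_{X'})\},$$
where subscripts denote marginals. This set is in the domain. Product measures show that it is a conservative extension of both $A$ and $A'$. By robustness,
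$$h(I(A))=\{h(\mu_X):\mu\in I(B)\}=\{h'(\mu_{X'}):\mu\in I(B)\}=h'(I(A')).$$
So $J$ is well defined. The last claim follows by using the statistic $f\circ h$. ∎

**Proof of Theorem 3.5:** By Lemmas A.1 and A.2, $J([0,1])$ is either $[0,1]$ or $(0,1)$. Each set $D$ below is a shadow by Lemma A.2(a).

*Case 1: $J([0,1])=[0,1]$.* Let $a$ belong to a shadow $C$. Translate so that $a=0$, and choose $R$ with $|u|\le R$ on $C$. The set
$$D=\{(u,t):u\in C,\ 0\le t\le1,\ |u|\le Rt\}$$
projects onto $C$ and onto $[0,1]$. So $J(D)$ has a point with $t=0$, and this point must be $(0,0)$. Hence $a\in J(C)$, which proves (a).

*Case 2: $J([0,1])=(0,1)$.* Let $C$ be a convex shadow. We show that $J(C)=\operatorname{ri}C$, which is clear if $C$ is a point.

If $a\in C\setminus\operatorname{ri}C$, there is an affine function $\ell$ that is nonnegative on $C$, vanishes at $a$, and takes the value 1 somewhere on $C$. The set
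$$D=\{(u,t):u\in C,\ 0\le t\le1,\ t\le\ell(u)\}$$
projects onto $C$ and onto $[0,1]$. Its only point above $a$ is $(a,0)$, which is not in $J(D)$. Hence $a\notin J(C)$.

If $a\in\operatorname{ri}C$, choose affine coordinates on the affine hull of $C$ so that $C\subseteq\mathbb R^d$, $a=0$, and $C$ contains all the signed unit vectors $\pm e_i$. Choose $R$ with $|u|\le R$ on $C$, and let
$$D=\{(u,t):0\le t\le1,\ |u|\le Rt,\ u\pm(1-t)e_i\in C\text{ for all }i\}.$$
This set contains $\{0\}\times[0,1]$ and $C\times\{1\}$. By convexity, the affine map $f_w(u,t)=u+(1-t)w$ sends $D$ onto $C$ whenever $\sum_i|w_i|\le1$.

Choose $t\in(0,1)$ with $dRt\le1-t$. Since $D$ projects onto $[0,1]$, the set $J(D)$ contains a point $(u,t)$ with this value of $t$. The vector $w=-u/(1-t)$ satisfies $\sum_i|w_i|\le1$. Therefore $a=0=f_w(u,t)\in J(C)$.

It remains to exclude a closed nonconvex $A$ from the domain. For such an $A$, choose $\mu\notin A$ on a segment joining two members of $A$. As $A$ is closed, some statistic $h$ has $h(\mu)\notin h(A)$. So $h(A)$ is compact and nonconvex, and some nondegenerate segment meets it in exactly its two endpoints. It follows that $\{0,1\}$ is a shadow.

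The set $J(\{0,1\})$ is nonempty and invariant under $s\mapsto1-s$, so it contains 0. Now
$$D=\{(s,t):s\in\{0,1\},\ 0\le t\le s\}$$
projects onto $\{0,1\}$ and onto $[0,1]$. We get $(0,0)\in J(D)$, and then $0\in J([0,1])$, a contradiction. This proves (b).

The two alternatives are exclusive, since they disagree on the shadow $[0,1]$. ∎

### A.2 Proofs for Section 4

We treat two settings together.

- In the *real setting*, knowledge bases are linear, and the *permitted assertions* are the real linear equations.
- In the *rational setting*, knowledge bases are $\Gamma$-knowledge bases, and the permitted assertions are those of the form $\Pr(E)=\alpha$ with $\alpha\in\Gamma$.

These notions make sense on any finite set of states. In both settings, every assertion $\Pr(E)=1$ is permitted. This includes the trivial assertion, in which $E$ is the whole space.

For a map $g:X'\to X$, write $g\nu$ for the image of a measure $\nu$, and put $g^{-1}A=\{\nu:g\nu\in A\}$. We call $g$ a *step* from $A$ to $A'$ if

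- each state has at most two preimages;
- $A'=g^{-1}A\land\psi$ for a permitted assertion $\psi$; and
- $gA'=A$.

A *tower* is a composite of steps. To *split* a state $x$ is to give it two preimages, $x'$ and $x''$. We keep the same names for events and constraints when they are pulled back along a tower.

**Lemma A.3:** *Let $I$ be defined on all knowledge bases of the setting and one-step robust for the permitted assertions. Then $I$ extends to a procedure $J$ on the knowledge bases of the setting over all finite sets, such that $gJ(A')=J(A)$ for every tower $g$ from $A$ to $A'$.*

**Proof:** A *coding* of $A\subseteq\Delta_X$ is a map $\chi:U\to X$, with $U\subseteq W(\Phi)$ for some $\Phi$, whose image contains the support of every measure in $A$. Put
$$A^\chi=\{\mu\in\Delta_{W(\Phi)}:\mu(U)=1,\ \chi\mu\in A\},\qquad J(A)=\chi I(A^\chi).$$
Here $A^\chi$ is a knowledge base of the setting, and $\chi A^\chi=A$.

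We check that $J(A)$ does not depend on the coding. By passing through a third coding, it suffices to compare codings $\chi_1,\chi_2$ with disjoint vocabularies $\Phi_1,\Phi_2$. Let
$$R=\{(u_1,u_2)\in U_1\times U_2:\chi_1(u_1)=\chi_2(u_2)\}.$$
Let $B$ consist of the measures on $W(\Phi_1\cup\Phi_2)$ that are concentrated on $R$ and induce a measure in $A$.

Every measure in $A^{\chi_1}$ is concentrated on the projection of $R$ to $W(\Phi_1)$. Add the propositions of $\Phi_2$ one at a time, asserting each time that the projection of $R$ to the current vocabulary has probability 1. Each addition is conservative, because every state in one projection extends to a state in the next. The final knowledge base is $B$. So $I(B)$ projects onto $I(A^{\chi_1})$, and symmetrically onto $I(A^{\chi_2})$. Since $\chi_1$ and $\chi_2$ agree on $R$, the two values of $J(A)$ coincide. The identity coding shows that $J$ extends $I$.

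Now let $g$ be a step from $A$ to $A'$ with assertion $\psi$. Choose a coding $\chi:U\to X$ of $A$ with image $g(X')$. Using one new proposition, define a coding $\chi':U\times\{0,1\}\to X'$ of $A'$ such that
$$\{\chi'(u,0),\chi'(u,1)\}=g^{-1}(\chi(u)).$$
Then $(A')^{\chi'}$ is the conjunction of $A^\chi$ with the pullback of $\psi$, which is a permitted assertion.

This extension is conservative. Given $\mu\in A^\chi$, choose $\nu\in A'$ with $g\nu=\chi\mu$, and divide the mass of each $u$ in the proportions in which $\nu$ divides the mass of $\chi(u)$. One-step robustness now gives $gJ(A')=J(A)$. The claim for towers follows by composition. ∎

A permutation of the states that preserves $A$ is a step from $A$ to itself, so it also preserves $J(A)$.

A *block simplex* $\Sigma$ on $X$ is given by a partition of $X$ into blocks and a positive weight $w(x)$ for each state. It consists of the measures $\mu$ for which $\mu(x)/w(x)$ is constant on each block $b$. This constant is the *level* $t_b$ of the block.

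In the rational setting all weights will be 1, and we shall maintain an event $Q$ and a number $\gamma\in\Gamma\setminus\{0,1\}$ with the following property.

> (∗) The current knowledge base entails $\Pr(Q)=\gamma$, and every block with more than one state meets both $Q$ and its complement.

We call $Q$ and its complement the two *sides*. If $F\subseteq Q$ and $E\cap Q=\emptyset$, then, given $\Pr(Q)=\gamma$,
$$\Pr(E)=\Pr(F)\quad\text{is equivalent to}\quad\Pr\big((Q\setminus F)\cup E\big)=\gamma. \tag{2}$$
So a permitted assertion can equate the probabilities of two events on opposite sides.

**Lemma A.4:** *Let a knowledge base $A$ be contained in a block simplex $\Sigma$, and let $N$ be a set of blocks. Replace each $b\in N$ by two copies $b',b''$ with the same weights. Let $\Sigma'$ be the resulting block simplex, and let $g$ be the natural map on states.*

*Let $e$ be either the trivial assertion or an equation*
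$$t_{b_0}=c_1t_{b_1}+\dots+c_mt_{b_m},\qquad c_j>0,$$
*where $b_0,\dots,b_m$ are blocks of $\Sigma'$ lying over distinct blocks of $\Sigma$. In the rational setting, assume (∗), that all $c_j$ are 1, that $b_0$ meets one side, and that $b_1,\dots,b_m$ all meet the other side.*

*Put $A'=g^{-1}A\land\Sigma'\land e$. If $gA'=A$, then $g$ is a tower from $A$ to $A'$.*

**Proof:** Choose a representative state in each block of $\Sigma$. In the rational setting, choose those under $b_0,\dots,b_m$ on the sides given by the hypothesis.

The first step splits the representatives of the blocks in $N$. It asserts $e$, with each level written as $\Pr(x)/w(x)$ for the appropriate representative or copy of a representative. This step is conservative because $gA'=A$.

Next, split the remaining states $y$ of each $b\in N$ one at a time. Each time, assert
$$\Pr(y')/w(y)=\Pr(x')/w(x),$$
where $x\in b$ has already been split. The right side lies between 0 and $t_b$, so these steps are conservative. At the end, $\Pr/w$ is constant on each $b'$, and by subtraction on each $b''$. The knowledge base is therefore $A'$.

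In the rational setting, split a state on the side opposite to the representative first. Such a state exists, by (∗), unless the block is a singleton. We can then always take $x$ on the side opposite to $y$. By (2), every assertion used can be replaced by a permitted one. ∎

We call the operation in Lemma A.4 *splitting $N$ subject to $e$*. It preserves (∗).

If the knowledge base entails $t_i=ct_j$ for distinct blocks $i,j$ and some $c>0$, we may *join* the two blocks. That is, we multiply the weights on $i$ by $c$ and treat $i\cup j$ as one block, with level $t_j$. This changes the block structure but not the knowledge base. In the rational setting we shall join only when $c=1$ and the union meets both sides, so (∗) is again preserved.

The next lemma is the central construction.

**Lemma A.5:** *In the real setting, there is a tower from every nonempty knowledge base to a block simplex. The same holds in the rational setting if $\Gamma$ contains some $\gamma$ with $0<\gamma<1$. In that case we can arrange, for any such $\gamma$, that all weights are 1 and that some event $Q$ satisfies $|b\cap Q|=\gamma|b|$ for every block $b$.*

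**Proof:** We first remove the inequalities, using one step for each.

- In the real setting, write an inequality in homogeneous form as $\sum_x r_x\Pr(x)\ge0$. Split the states with $r_x>0$, and assert
$$\sum_{r_x>0}r_x\Pr(x')+\sum_{r_x<0}r_x\Pr(x)=0.$$
- For $\Pr(S)\ge\alpha$ in the rational setting, split the states of $S$, and assert that their first copies have total probability $\alpha$.
- For $\Pr(S)\le\alpha$ in the rational setting, split the states outside $S$, and assert that $S$ together with their first copies has probability $\alpha$.

In each case, a measure has a lift satisfying the new equation exactly when it satisfies the inequality. So the step is conservative, and the inequality becomes redundant.

In the rational setting, we next split every state, let $Q$ be the set of first copies, and assert $\Pr(Q)=\gamma$. We put this equation first in the list of equations.

Write all equations in homogeneous form, with integer coefficients in the rational setting. Taking singleton blocks of weight 1, we have a knowledge base of the form
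$$\Sigma\land e_1\land\dots\land e_s,$$
and (∗) holds in the rational setting. We show how to eliminate $e_1$ while keeping this form. Repeating the process proves the lemma.

On $\Sigma$, the equation $e_1$ reads $\sum_b r_bt_b=0$, where $r_b=\sum_{x\in b}r_xw(x)$ and $r_x$ is the coefficient of $\Pr(x)$. If all $r_b$ vanish, we drop $e_1$. Otherwise, choose $b$ with $|r_b|$ maximal, and let $N$ be the set of blocks whose coefficients are nonzero and of the opposite sign.

If $N$ is empty, the knowledge base entails $t_b=0$. We delete $b$, which is a step with the trivial assertion.

If $N$ is nonempty, define for each $j\in N$
$$c_j=|r_j|/|r_b|\ \text{ in the real setting},\qquad c_j=1\ \text{ in the rational setting}.$$
The equation $e_1$ gives $|r_b|t_b\le\sum_{j\in N}|r_j|t_j$. Since $|r_j|\le c_j|r_b|$, the knowledge base entails
$$t_b\le\sum_{j\in N}c_jt_j. \tag{3}$$
We now perform three operations.

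1. Split $N$ subject to $t_b=\sum_{j\in N}c_jt_{j'}$. This is conservative by (3).
2. For each $j\in N$ except the last, split what remains of $b$, subject to the first copy having level $c_jt_{j'}$. This is conservative, because the level of what remains is the sum of $c_lt_{l'}$ over the $l\in N$ not yet treated. The final remainder has level $c_jt_{j'}$ for the last $j$.
3. Join each of the $|N|$ copies of $b$ to the corresponding block $j'$.

Let $\Sigma'$ be the new block simplex. Its measures satisfy all the assertions just made, and they project into $\Sigma$. So the new knowledge base is exactly $\Sigma'\land e_1\land\dots\land e_s$.

In $e_1$, the block $b$ has disappeared, each $j''$ has coefficient $r_j$, and the joined blocks have coefficients $c_jr_b+r_j$. In the real setting these last coefficients are zero, so the number of nonzero coefficients has fallen. In the rational setting they are integers of absolute value less than $|r_b|$. So either the largest absolute value has fallen, or it is unchanged and fewer blocks attain it. Deleting a block makes the same progress. Hence $e_1$ is dropped after finitely many rounds.

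Finally, we verify the conditions on sides in the rational setting. While the first equation is being eliminated, $r_b$ is a positive multiple of $|b\cap Q|-\gamma|b|$. Blocks with positive coefficient therefore meet $Q$, and blocks with negative coefficient meet its complement. This is what the splits and joins require. When that equation is dropped, every block satisfies $|b\cap Q|=\gamma|b|$. Copies and disjoint unions inherit this property, so from then on every block meets both sides. ∎

We also need two towers that lead from one block simplex to another.

- To *duplicate* a block is to split it subject to the trivial assertion.
- To *tie* distinct blocks $i$ and $j$ with ratio $c>0$ is to split both subject to $t_{i'}=ct_{j'}$, and then join $i'$ and $j'$. This is conservative, since the two new levels can be 0. The result has one extra block, and it retains a copy of each of $i$ and $j$.

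In the rational setting we use only $c=1$, and only blocks that meet both sides.

**Proof of Theorem 4.2:** Entailment and $\operatorname{ri}$ are one-step robust, since they commute with affine maps. Conversely, let $I$ be one-step robust, and take $J$ from Lemma A.3.

Let $\Sigma$ be a block simplex with $k$ blocks, and let $\kappa$ send each state to its block. Then $\kappa$ induces an affine bijection $\Sigma\to\Delta_k$. It is also a tower from $\Delta_k$ to $\Sigma$: split off the states of each block one at a time, each time asserting the required ratio between the two parts. Consequently, for every tower $g$ from a knowledge base $A$ to $\Sigma$,
$$J(A)=f(J(\Delta_k)), \tag{4}$$
where $f:\Delta_k\to A$ is the affine surjection obtained by composing the inverse of that bijection with $g$.

Apply (4) to a tie of two singleton blocks of $\Delta_k$. The resulting map $\Delta_{k+1}\to\Delta_k$ is the pour with proportions $c:1$. Pours with a zero proportion are merges, and merges are towers with trivial assertions. So the sets $J(\Delta_k)$ satisfy the hypothesis of Lemma A.1.

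By Lemma A.5, every linear knowledge base $A$ satisfies (4) for some $k$ and $f$. If $J(\Delta_k)=\Delta_k$ for all $k$, then $J(A)=A$ for all $A$. Otherwise $J(A)=f(\operatorname{ri}\Delta_k)=\operatorname{ri}A$ for all $A$. ∎

For Theorem 4.3, call a measure an *$n$-measure* if all its values are multiples of $1/n$.

**Lemma A.6:** *Let $g:X'\to X$ be a map of finite sets, let $A\subseteq\Delta_X$, and put $A'=g^{-1}A\land(\Pr(E)=\alpha)$. If $gA'=A$ and $n\alpha$ is an integer, then every $n$-measure in $A$ is the image of an $n$-measure in $A'$.*

**Proof:** Let $\mu\in A$ be an $n$-measure. Among all lifts of $\mu$, the least and greatest values of $\Pr(E)$ are attained by lifts that put the whole mass of each state on one preimage. These two lifts are $n$-measures. Since $gA'=A$, the number $\alpha$ lies between their values.

Pass from one lift to the other by moving mass $1/n$ at a time between preimages of the same state. Each move changes $\Pr(E)$ by at most $1/n$, so the value $\alpha$ is attained. ∎

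**Proof of Theorem 4.3:** (a) Take $J$ from Lemma A.3. Fix a $\Gamma$-knowledge base $A$, a point $a\in\operatorname{ri}A$, and $\varepsilon>0$. It suffices to find a point of $J(A)$ within $2\varepsilon$ of $a$.

*Choosing $\gamma$.* Since $A$ is defined by rational constraints, the direction space of its affine hull has a basis $v_1,\dots,v_d$ of integer vectors. Suppose that $A$ contains an $n$-measure $\mu$. Write $a=\mu+\sum_i s_iv_i$, and round each $s_i$ to a multiple of $1/n$. This gives a point of the affine hull, with coordinates that are multiples of $1/n$, within $\sum_i|v_i|/n$ of $a$. As $a\in\operatorname{ri}A$, there is therefore an $n_0$ with the following property.

> If $n\ge n_0$ and $A$ contains an $n$-measure, then $A$ contains an $n$-measure $a_n$ within $\varepsilon$ of $a$.

Since $\Gamma$ is infinite, it contains some $\gamma\in(0,1)$ whose reduced denominator is at least $n_0$. For this $\gamma$, take a tower from $A$ to a block simplex $\Sigma$ as in Lemma A.5.

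*Lifting the approximations.* Call $n$ *admissible* if $\Sigma$ contains an $n$-measure. The size of each block is admissible, because the uniform measure on the block lies in $\Sigma$.

Let $n$ be admissible. Projecting an $n$-measure down the tower shows that $n\alpha$ is an integer for every value $\alpha$ asserted along the tower, and that $A$ contains an $n$-measure. In particular, $n\gamma$ is an integer, so $n\ge n_0$ and $a_n$ exists. By Lemma A.6, applied at each step, $a_n$ lifts to an $n$-measure $\nu_n\in\Sigma$. The levels of $\nu_n$ have the form $k_{n,b}/n$, where the $k_{n,b}$ are nonnegative integers with
$$\sum_b k_{n,b}\,|b|=n.$$

*Building blocks that project near $a$.* Let $M$ be the largest block size in $\Sigma$. For each admissible $n\le M$, we build a new block $d_n$ consisting of $k_{n,b}$ copies of each block $b$ of $\Sigma$. To do so, list the blocks of $\Sigma$ with these multiplicities. Duplicate the first, and then repeatedly tie the block built so far to the retained copy of the next block on the list. The block $d_n$ has $n$ states. Its uniform measure projects to $\nu_n$, and hence to $a_n$.

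Every block now present has size at most $M$. Its size is also admissible, since its uniform measure projects into $\Sigma$. So every block has the same size as some $d_n$.

Let $K$ be the number of blocks other than the $d_n$, and call these blocks *exceptional*. Choose an integer $L>K/\varepsilon$, and duplicate each $d_n$ until there are $L$ copies of it. Let $\Sigma^*$ be the resulting block simplex.

*Using symmetry.* The set $\Sigma^*$ consists of the measures that are uniform on each block. Any permutation of blocks of equal size preserves it, and therefore preserves $J(\Sigma^*)$.

Take a measure in $J(\Sigma^*)$, and permute the blocks of each size uniformly at random. Each size that occurs does so at least $L$ times, so the expected mass of any given block is at most $1/L$. Hence some $\mu\in J(\Sigma^*)$ gives the exceptional blocks total mass at most $K/L<\varepsilon$.

The image of $\mu$ lies in $J(A)$. It is a mixture of probability measures in which the measures $a_n$ have total weight greater than $1-\varepsilon$. It is therefore within $2\varepsilon$ of $a$.

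(b) Choose an even $n$ such that $n\alpha$ is an integer for every $\alpha\in\Gamma$. Let $I(A)$ be the set of $n$-measures in $A$ if there are any, and let $I(A)=A$ otherwise. By Lemma A.6, the $n$-measures of a permitted one-step conservative extension project onto the $n$-measures of the original knowledge base. So $I$ is $\Gamma$-robust.

On a space with four states, consider the $\Gamma$-knowledge base
$$\Pr(x_1)=(n+1)\Pr(x_2)\ \land\ \Pr(x_3)=\Pr(x_4).$$
Its only $n$-measure is $(0,0,1/2,1/2)$. Thus $I$ infers $1/4<\Pr(x_3)<3/4$, although the knowledge base allows $\Pr(x_3)=0$. ∎

### A.3 Proofs for Section 5

**Proof of Proposition 5.1:** Let the domain consist of the finite conjunctions of inequalities $\ell(\mu)\ge\alpha$, where $\ell$ is a linear function with rational coefficients and $\alpha$ is real. This domain satisfies DI1–DI3.

Let $I(A)$ consist of those $\mu\in\operatorname{ri}A$ such that, for every rational linear $\ell$ that is not constant on $A$, the value $\ell(\mu)$ is not the midpoint of the interval $\ell(A)$. Countably many proper hyperplane sections cannot cover $\operatorname{ri}A$, so $I(A)$ is nonempty. Clearly $I$ infers $\Pr(S)\ne1/2$ from $\Delta_X$.

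Let $B$ be a conservative extension of $A$ in the domain, and write $\pi$ for the linear marginalization map. Composing linear functions with $\pi$ shows that $\pi I(B)\subseteq I(A)$.

Conversely, let $a\in I(A)$, and let $V$ be the direction space of the affine hull of $B$. The space $V$ is defined by rational equations. The set $F=\operatorname{ri}B\cap\pi^{-1}(a)$ is a nonempty open subset of a translate of $V\cap\ker\pi$.

Consider a rational $\ell$ that is not constant on $B$. If $\ell$ is constant on $F$, it vanishes on $V\cap\ker\pi$. Then, on $B$, it differs by a constant from $\ell'\circ\pi$ for some rational $\ell'$ that is not constant on $A$. Since $a\in I(A)$, this $\ell$ excludes no point of $F$. Each of the countably many other functions $\ell$ excludes at most a proper hyperplane section of $F$. So $F$ meets $I(B)$, and $a\in\pi I(B)$. ∎

**Proof of Proposition 5.2:** Call a closed convex set $A$ *polyhedral at* $a\in A$ if some polytope contained in $A$ is a neighborhood of $a$ in $A$. Let $I(A)$ be the set of points at which $A$ is not polyhedral if there are any, and let $I(A)=A$ otherwise.

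Let $\pi$ be marginalization, let $P$ be the polytope defined by $\psi$, and suppose that $B=\pi^{-1}A\cap P$ projects onto $A$. Let $b\in B$ and $a=\pi b$. We show that $B$ is polyhedral at $b$ exactly when $A$ is polyhedral at $a$. This gives $\pi I(B)=I(A)$.

If a polytope $K$ witnesses that $A$ is polyhedral at $a$, then $\pi^{-1}K\cap P$ witnesses that $B$ is polyhedral at $b$.

Conversely, let $K$ be a witness for $B$ at $b$. For small $\varepsilon>0$, the polytope $P_\varepsilon=b+\varepsilon(P-b)\subseteq P$ satisfies $B\cap P_\varepsilon\subseteq K$. Its image $a+\varepsilon(\pi P-a)$ is a neighborhood of $a$ in the polytope $\pi P$, which contains $A$. Since
$$A\cap\pi P_\varepsilon=\pi(B\cap P_\varepsilon)\subseteq\pi K,$$
the polytope $\pi K$ is a witness for $A$ at $a$.

Finally, let $A$ be the closed convex knowledge base
$$\Pr(p)\le3/4\ \land\ \Pr(q)\ge\big(\max(\Pr(p)-1/2,\,0)\big)^2.$$
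It is not a polytope, so by compactness it fails to be polyhedral at some point. It is polyhedral wherever $\Pr(p)<1/2$. Hence $I$ infers $1/4<\Pr(p)<1$, although $A$ allows $\Pr(p)=0$. ∎

## References

Cano, A., Cano, J. E., & Moral, S. (1994). Convex sets of probabilities propagation by simulated annealing. In *Proceedings of IPMU '94*.

Effros, E. G., Handelman, D. E., & Shen, C.-L. (1980). Dimension groups and their affine representations. *American Journal of Mathematics, 102*, 385–407.

Grillet, P. A. (1976). Directed colimits of free commutative semigroups. *Journal of Pure and Applied Algebra, 9*, 73–87.

Halpern, J. Y., & Koller, D. (2004). Representation dependence in probabilistic inference. *Journal of Artificial Intelligence Research, 21*, 319–356. arXiv:cs/0312048.

Handelman, D. (2011). Real dimension groups. arXiv:1102.2964.

Jaeger, M. (1996). Representation independence of nonmonotonic inference relations. In *Proceedings of KR '96*.

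Jaeger, M. (1998). Measure selection: Notions of rationality and representation independence. In *Proceedings of UAI '98*. arXiv:1301.7387.

Motzkin, T. S., Raiffa, H., Thompson, G. L., & Thrall, R. M. (1953). The double description method. In *Contributions to the Theory of Games, Vol. II*. Princeton University Press.

Paris, J. B. (1994). *The Uncertain Reasoner's Companion*. Cambridge University Press.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Trésor, R., van de Laar, T., & de Vries, B. (2026). Reformulation invariance and the axiomatic foundations of inference. arXiv:2606.21551.
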